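# The Price of Local Anisotropy in Learning the Second-Moment Matrix from Few Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Sigma_\mu=\int\nabla f\,\nabla f^*\,d\mu$ be the second-moment matrix of a function of $n$ variables. Eftekhari, Wakin, Li and Constantine estimate it from values of $f$ at $N$ centers and about $k\ll n$ random neighbors of each. Their bound contains a bias term, caused by local anisotropy of $\mu$, that does not decrease with $N$. We determine how far this term can be reduced when $\mu$ is known only through these samples and $N$ is polynomial in $n$.

Let $\mu$ have any density between $1-\beta$ and $1+\beta$ on the cube, with $n^{-O(1)}\le\beta\le1/2$. Let $|\nabla f|\le1$, with a large Hessian bound and sufficiently small neighborhoods. For $k=n^{o(1)}$ above a constant, the minimax error for one entry of $\Sigma_\mu$ is
$$\min_{J\ge1}\Big(\beta^{J+1}+\sqrt{n^{J-1}/N}\Big)$$
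up to a factor $n^{o(1)}$. For $N\ge n$ fixed, separated centers, with regularity imposed only at the centers and $\log n\le k\le n^{1-\Omega(1)}$, we find the minimax error in the spectral, Frobenius and all Ky Fan norms, up to logarithmic factors.

## 1. Introduction

The directions along which a function varies can be read from one matrix. For an open set $\mathbb D\subseteq\mathbb R^n$, a probability measure $\mu$ on $\mathbb D$, and a set $X$ of $N$ points called *centers*, write
$$\Sigma_\mu=\int_{\mathbb D}\nabla f\,\nabla f^*\,d\mu,\qquad \dot\Sigma_X=\frac1N\sum_{x\in X}\nabla f(x)\nabla f(x)^*.$$
The leading eigenvectors of $\Sigma_\mu$ span the active subspace of $f$.

Eftekhari, Wakin, Li and Constantine [1] showed that these matrices can be estimated without computing any gradient accurately. Around each center they draw about $k$ neighbors from $\mu$ conditioned on a ball of radius $\epsilon$, and $k\approx\log^2N$ is allowed. If $|\nabla f|\le1$, their Frobenius error bound is
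$$\mathrm B_{\mu,\epsilon}+n/\sqrt{Nk},\tag{1}$$
apart from logarithms and terms that vanish with $\epsilon$. The bias $\mathrm B_{\mu,\epsilon}$ includes a multiple of $\sup_x\|\Gamma_x-I\|$, where
$$\Gamma_x=n\,\mathbb E\,\frac{(y-x)(y-x)^*}{|y-x|^2}$$
and $y$ is a random neighbor of $x$. More centers do not reduce this term.

> **Objective:** Find the smallest error that any estimator can attain from such data when $\mu$ is unknown and not exactly isotropic.

### 1.1 Approach

Local averaging estimates $\Gamma_x\nabla f(x)$ rather than $\nabla f(x)$. Although $k\ll n$ neighbors cannot determine $\Gamma_x$, they give unbiased estimates of the first few terms of the Neumann series for $\Gamma_x^{-1}$. Each term reduces the bias by a factor $\beta\approx\|\Gamma_x-I\|$ and multiplies the variance by about $n/k$.

We show that this trade-off is optimal. For fixed centers, we construct a prior under which the gradient is exactly Gaussian given the neighbors. Its conditional mean nearly vanishes on their span, but not on the orthogonal complement.

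Random centers require a second idea. The measure is now chosen before the centers, so it cannot be designed separately around each one. This restriction helps the estimator, since an integration by parts removes one more power of $\beta$. We prove that it gives essentially no further help, by simulating a prescribed local law with a signed mixture of translation-invariant random densities.

### 1.2 Contribution and Organization

Theorem 3.1 gives the minimax exponent for the entries of $\Sigma_\mu$ when $k=n^{o(1)}$. In particular, with polylogarithmically many neighbors and polynomially many centers, no estimator guarantees error $n^{-c}$ for any $c>0$. This holds even if the density is within one percent of uniform.

Theorem 3.2 treats $\dot\Sigma_X$, the target of the two main theorems of [1]. It covers the spectral norm, whose analysis is left open there, and the Frobenius norm.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses earlier work. The proofs are in Section 5 and the appendices.

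## 2. Problem Statement and Approach

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{(r)}$ for the Ky Fan norm, the sum of the $r$ largest singular values. Let $\mathcal F_H$ consist of the twice differentiable functions with $|\nabla f|\le1$ and $\|\nabla^2f\|\le H$.

Each center $x$ receives exactly $k$ independent neighbors from $\mu$ conditioned on the ball of radius $\epsilon$ about $x$. This is the balanced case of the design in [1]. An *estimator* is any possibly randomized function of these points and the exact values of $f$ at them. It knows all numerical parameters, but not $\mu$.

Fix $A\ge1$ and $a\in(0,1)$. Throughout, $N\le n^A$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A$ and $a$. We assume that $n$ is large in terms of $A$ and $a$.

For fixed centers we use the following estimator. Section 5.1 modifies it for random centers.

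> **Algorithm 1 (order $J\ge1$).** At each center $x$:
>
> 1. For each neighbor $y$, set $z=\sqrt n\,(y-x)/|y-x|$ and $t=\sqrt n\,(f(y)-f(x))/|y-x|$.
> 2. Form groups $0,\dots,J$ of $\lfloor k/(J+1)\rfloor$ neighbors each. Let $\hat b_l$ and $\hat\Gamma_l$ be the averages of $tz$ and $zz^*$ over group $l$.
> 3. Set $p_0=\hat b_0$, $p_i=(I-\hat\Gamma_i)p_{i-1}$, $q_0=\hat b_J$ and $q_j=(I-\hat\Gamma_{J-j})q_{j-1}$.
>
> Return $\hat\Sigma_J$, the average over the centers of $\sum_{i+j<J}p_iq_j^*$.

## 3. Theoretical Guarantees

### 3.1 Regularity of $\mu$

**Assumption U (Nearly uniform density).** The domain is $(0,1)^n$, and $\mu$ has a density with values in $[1-\beta,1+\beta]$, where $\beta\le1/2$.

This implies the regularity assumption of [1], with absolute constants, at every interior point and radius. It also gives $\|\Gamma_x-I\|\le4\beta$ whenever the ball about $x$ lies in the cube.

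**Assumption C (Near-isotropy at the centers).** For every $x\in X$, we have $\|\Gamma_x-I\|\le\beta\le1/2$. Moreover, the vector $z$ of Algorithm 1 satisfies $\Pr[\langle z,v\rangle^2>s]\le6e^{-s/3}$ for all unit vectors $v$ and all $s>0$.

### 3.2 Minimax Rates

**Theorem 3.1 (Random centers).** *Let the centers be independent draws from $\mu$. Suppose that $C\le k\le n^{1/10}$ and $n^{-A}\le\beta\le1/2$, and set*
$$R=\min_{J\ge1}\Big(\beta^{J+1}+\sqrt{n^{J-1}/N}\Big).$$

*(a) For every $H$ and all sufficiently small $\epsilon$, some estimator satisfies*
$$\mathbb E\,|u^*(\hat\Sigma-\Sigma_\mu)v|^2\lesssim R^2$$
*for all unit vectors $u,v$, all $f\in\mathcal F_H$ and all $\mu$ satisfying Assumption U.*

*(b) There is an $H$, independent of $\epsilon$, such that the following holds for all sufficiently small $\epsilon$. For every estimator, some $f\in\mathcal F_H$ and some $\mu$ satisfying Assumption U give*
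$$\big|\hat\Sigma[1,2]-\Sigma_\mu[1,2]\big|\ge R/(k\log n)^C$$
*with probability at least $1/3$.*

**Remark 1 (Discussion).**

- Taking $J=1$ improves the bias from $\beta$ to $\beta^2$ at no cost. Each further power of $\beta$ multiplies the variance by $n$.
- If $\beta$ is fixed, then $R\ge\beta^{A+2}$. For polylogarithmic $k$, the error is therefore at least $1/\operatorname{polylog}n$. So the bias term cannot be deleted from (1), whatever estimator is used.
- The lower bound also holds in the spectral and Frobenius norms. In these norms, part (a) gives $O(nR)$.

**Theorem 3.2 (Fixed centers).** *Let $N\ge n$, $\log n\le k\le n^{1-a}$, $0\le\beta\le1/2$ and $\epsilon\le(Nk)^{-1/2}$. Fix centers at mutual distance at least $1$ whose $\epsilon$-balls lie in $\mathbb D$. For $1\le r\le n$, set*
$$R_r=\min\left\{1,\ \min_{J\ge1}\left(\beta^J+\sqrt{\frac{r+r^2/k}{N}\Big(\frac nk\Big)^J}\right)\right\}.$$

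*(a) There is one estimator such that, for every $f\in\mathcal F_1$ and every $\mu$ satisfying Assumption C, with probability at least $0.9$,*
$$\|\hat\Sigma-\dot\Sigma_X\|_{(r)}\lesssim R_r\log n\qquad\text{for all }r.$$

*(b) For every $r$ and every estimator, some such $f$ and $\mu$ give $\|\hat\Sigma-\dot\Sigma_X\|_{(r)}\gtrsim R_r$ with probability at least $1/3$.*

**Remark 2 (Spectral and Frobenius norms).** The case $r=1$ is the spectral norm. Every matrix satisfies
$$\max_r\|M\|_{(r)}^2/r\le\|M\|_F^2\le\sum_r\|M\|_{(r)}^2/r^2.$$
Hence the minimax Frobenius error is $\max_rR_r/\sqrt r$, up to a factor $\log^{3/2}n$. For $\beta=0$, this replaces the term $n/\sqrt{Nk}$ in (1) by
$$\sqrt{\frac n{Nk}}+\min\left\{\Big(\frac n{Nk^2}\Big)^{1/4},\ \frac n{k\sqrt N}\right\}.$$

**Remark 3 (Scope).** The lower bounds need $\mu$ to be unknown, since a known $\Gamma_x$ could simply be inverted. The hard densities in Theorem 3.1 oscillate on a scale proportional to $\epsilon$. For a single continuous positive density, the anisotropy vanishes as $\epsilon\to0$.

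The Hessian bound in Theorem 3.1(b) is large. This matches [1], where $H$ enters only through $\epsilon H$. The hard measures in Theorem 3.2 are shown to be regular only at the centers and at radius $\epsilon$.

**Remark 4 (Possible improvements).** For random centers, the spectral and Frobenius rates remain undetermined within a factor of about $n$. Sharp rates for polynomially large $k$ are also open in that model.

## 4. Related Work

Estimation of $\Sigma_\mu$ from full gradients is analyzed in [2, 3]. Azizyan, Krishnamurthy and Singh [4] give minimax rates for covariance estimation from random projections, including in the spectral norm. Their projections have a known uniform law, so the bias can be removed exactly.

The closest work in method is by Kong and Valiant [5]. They estimate the unexplained variance of one linear regression with unknown covariance from a sublinear sample, using unbiased estimates of polynomials in the covariance. They also prove matching lower bounds at fixed accuracy. Algorithm 1 adapts their idea, which is related to higher-order influence functions [6].

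Verzelen and Gassiat [7] studied the cost of an unknown covariance earlier. Lu [8] obtains minimax rates for a linear functional when dimension and sample size are proportional. Aronow and Lopatto [9] study variance estimation under a rough design density.

The results in [5, 7, 8] concern scalar functionals of a single regression. Here there are $N$ local regressions and the target is a matrix. In Theorem 3.1, all the local designs must also come from the measure that generates the centers. Forming two priors from the positive and negative parts of a signed measure is a classical device [10]. To our knowledge, the constructions in Lemmas 5.1 and 5.2 are new.

## 5. Theory

Notation introduced within a proof is local to it. Facts (T1)–(T5) are listed in Appendix A. Let $\mathbb B$ be the ball of radius $\sqrt n$ about the origin.

We first identify the relevant order $J$.

- For Theorem 3.1, put $s_j=\sqrt{n^{j-1}/N}$, and let $J$ be the least $j\ge1$ with $s_j\ge\beta^{j+1}$. Then $R\asymp s_1$ if $J=1$, and $R\asymp\min(\beta^J,s_J)$ otherwise.
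- For Theorem 3.2, put $s_j=\sqrt{(r+r^2/k)(n/k)^j/N}$, and let $J$ be the least $j\ge1$ with $s_j\ge\beta^j$. Then $R_r\asymp\min(\beta^{J-1},s_J)$, with $0^0=1$.

In both cases $J=O(1)$, so only bounded orders need to be considered.

### 5.1 Proof of Theorem 3.1(a)

Fix a bounded order $J$. We construct a statistic of one center, bilinear in $(u,v)$, with second moment $O(n^{J-1})$ and mean $u^*\Sigma_\mu v+O(\beta^{J+1})+o(1)$. Here $o(1)$ tends to zero with $\epsilon$, uniformly in $f$ and $\mu$. Averaging over the centers then proves the claim. Centers within $\epsilon$ of the boundary have probability $o(1)$, and we assign them the value zero.

**Estimable quantities.** At a center $x$, put
$$g=\nabla f(x),\qquad z=\sqrt n\,(y-x)/\epsilon,\qquad s=n-|z|^2,\qquad t=\langle z,g\rangle.$$
A finite difference gives $t$ up to $o(1)$, so we treat $t$ as observed. The law of $z$ has density $1+O(\beta)$ relative to the uniform law on $\mathbb B$. By (T1), $s$ and the unit linear functionals of $z$ have bounded moments of each fixed order.

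Call the vector $\mathbb E_x[\zeta z]$ and the matrix $\mathbb E_x[\zeta zz^*+\zeta'I]$ *estimable* if $\zeta,\zeta'$ are polynomials in $s,t$ with bounded degrees and coefficients. One neighbor gives unbiased estimates $\hat e$ and $\hat M$ of them. For unit vectors $v,v'$,
$$\mathbb E|\hat e|^2+\mathbb E|\hat Mv|^2\lesssim n,\qquad \mathbb E\langle v,\hat e\rangle^2+\mathbb E\langle v',\hat Mv\rangle^2\lesssim1.\tag{2}$$

A *chain* is a scalar $e^*M_1\cdots M_ie'$ in which the matrices are estimable and each end is estimable or a known unit vector. Its *cost* is the number of estimable factors minus one.

Estimate each factor with a different neighbor. Apply the second bound in (2) to the leftmost estimable factor and the first bound to the others. It follows that a product of chains of total cost $j$ has an unbiased estimator with second moment $O(n^j)$.

**Expansion.** Let $\varphi(z)=c\,s_+^3$, with $c\asymp1$ chosen so that $6cs^2$ has uniform average one. Inside $\mathbb B$,
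$$\nabla\varphi=-6cs^2z,\qquad\nabla^2\varphi=24cs\,zz^*-6cs^2I.$$
Define
$$\alpha=1-\mathbb E_x[6cs^2],\qquad p=\mathbb E_x\nabla\varphi,\qquad G=\mathbb E_x\nabla^2\varphi,$$
$$p'=\mathbb E_x[24csz],\qquad M=\mathbb E_x[24cstI-48ct\,zz^*],\qquad b=\mathbb E_x[24cstz].$$
The first five quantities vanish under the uniform law, so they have norm $O(\beta)$. With $\Delta=\alpha I-G$ we have $b=(I-\Delta)g$. Therefore
$$(u^*g)(v^*g)=\sum_{i+j\le J}(u^*\Delta^ib)(v^*\Delta^jb)+O(\beta^{J+1}).$$

Expand each $\Delta$. A factor $\alpha$ can be estimated with bounded second moment. Thus all terms have cost at most $J-1$, except
$$(u^*G^ib)(v^*G^jb),\qquad i+j=J.\tag{3}$$

**Integration by parts.** By symmetry, assume $i\ge1$ in (3). Let $\bar w(x)$ be the average of the density over the ball about $x$, and let $\partial=-(\epsilon/\sqrt n)\,g\cdot\nabla_x$. Since $\bar wp$ and $\bar wG$ are convolutions with compactly supported Lipschitz kernels,
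$$\partial(\bar wp)=\bar w\,Gg,\qquad\partial(\bar wG)=\bar w\,(M+gp'^*+p'g^*).$$

Set $Y=\bar w^J(u^*G^{i-1}p)(v^*G^jg)$. Then
$$\bar w^{-J}\partial Y=(u^*G^ig)(v^*G^jg)+Y'+o(1),$$
where $Y'$ sums the terms obtained from $(u^*G^{i-1}p)(v^*G^jg)$ by replacing one $G$ with $M+gp'^*+p'g^*$.

The divergence theorem on $(\epsilon,1-\epsilon)^n$ gives $\int\partial Y\,dx=o(1)$. Also $\partial Y=O(\beta^J)+o(1)$, while $\bar w$ and the density are $1+O(\beta)$. Hence (3) and $-Y'$ have the same $\mu$-average, up to $O(\beta^{J+1})+o(1)$.

Finally, replace each explicit $g$ in $Y'$ by $b$, at a further error $O(\beta^{J+1})$. A term containing $M$ now has $J+1$ estimable factors in two chains. A term containing $p'$ has $J+2$ factors in three chains. Both have cost $J-1$, as required. ∎

### 5.2 A Prior That Hides the Gradient

Split $\mathbb R^n=\mathbb R^r\oplus\mathbb R^d$, with $d>k$. Arrange $k$ vectors of $\mathbb R^n$ as the rows of $[Z_0,Z]$, where $Z\in\mathbb R^{k\times d}$. Put $S=Z^*Z$, and let $P$ be the projection onto its range.

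Fix the following:

- an absolutely continuous probability law $\Lambda$ on $\mathbb R^n$;
- an integer $L\ge0$, and numbers $0\le\gamma\le1/100$ and $\lambda\in[d/2,d]$;
- a matrix $V_0\in\mathbb R^{d\times D'}$ with $\|V_0\|\le1$ and $D'L\le d/2$.

Give $V=(V_1,\dots,V_L)$ and the $k$ vectors the joint law proportional to
$$\exp\Big(-\frac12\sum_{l=1}^L\big[\gamma\|Z(V_l+V_{l-1})\|_F^2+\gamma\lambda\|V_l-V_{l-1}\|_F^2+d\|V_l\|_F^2\big]\Big)\,dV\,d\Lambda^{\otimes k}.\tag{4}$$

Let $U=[V_1+V_0,\dots,V_L+V_{L-1}]$. Given $V$, the $k$ vectors are independent, with law proportional to $e^{-\gamma|U^*z|^2/2}\Lambda(dz)$. The reverse conditional law is explicit too, as shown in Appendix B.

**Lemma 5.1.** *Given $Z_0$ and $Z$, the columns of $V_L-m(S)V_0$ are independent $N(0,v(S))$ vectors, for scalar functions $m,v$ satisfying*
$$0\le v\le1/d,\qquad|m(s)|\le(\gamma|s-\lambda|/d)^L,\qquad m(0)\ge(\gamma/3)^L.$$
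*If $\gamma\|S-\lambda I\|\le d$, then $\|[V_0,\dots,V_L]\|\le5$, and hence $\|U\|\le10$, with conditional probability at least $1-e^{-d/2}$.*

We will choose $\lambda$ close to every nonzero eigenvalue of $S$. The function values then reveal little about $m(S)V_0$, whose size is governed by $m(0)$.

### 5.3 Proof of Theorem 3.1(b)

For a bounded function $h$, let $\bar h$ be its average over $\mathbb B$, and put
$$\Psi(h)(z_1,\dots,z_k)=\prod_{i=1}^k\frac{1+h(z_i)}{1+\bar h}.$$
This is the density of $k$ rescaled neighbors of a fixed center when the local density is $1+h$. Drawing the center from the same measure contributes the additional weight $1+h(0)$.

A *wave law* is a translation-invariant law of a finite sum of cosines with nonzero frequencies. The zero function is allowed. Set
$$q=\lceil\log^2n\rceil,\qquad\alpha=\beta/(100k),\qquad T=2q^3/\alpha.$$
The following lemma, proved in Appendix C, converts fixed centers into random ones.

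**Lemma 5.2 (Transfer).** *Let $h_0$ be the Fourier transform of a symmetric real signed measure of total variation at most $c/T$. There is a signed mixture $\nu$ of wave laws, supported on $\{\|h\|_\infty\le\alpha\}$, whose mixing measure has total mass $1$ and total variation at most $T$, such that*
$$\Big\|\int(1+h(0))\Psi(h)\,\nu(dh)-\Psi(h_0)\Big\|_{L^1}\le n^{-A-1}.$$
*The norm refers to the uniform probability on $\mathbb B^k$.*

**Step 1: A hard pair at one fixed center.** Put $L=J-1$ and $\ell=k\log n$. Use (4) with $r=1$, $V_0=e_2$, $\lambda=d$, $\Lambda$ uniform on $\mathbb B$, and $\gamma=c'/(T\log^2n)$ for a small constant $c'$.

For $\tau\le1$ and an independent $\xi\sim N(0,I_d/d)$, define
$$g_\pm=e_1\pm\tau V_L+\xi.$$
Let $W_\pm$ be the law of $(z_i,\langle z_i,g_\pm\rangle)_{i\le k}$.

Since $\|S\|\le kn$, Lemma 5.1 shows that the event
$$\mathcal E=\{\|[V_0,\dots,V_L]\|\le5,\ |\xi|\le2\}$$
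has probability at least $1-e^{-cn}$. On $\mathcal E$, Jensen's inequality bounds the conditional density of the $k$ vectors by $e^{50\gamma Lk}\le2$. Thus (T1), applied entrywise, gives
$$\|ZZ^*-dI\|\le\ell\sqrt n,\qquad|Ze_2|\le\ell,$$
except with probability $e^{-c\log^2n}$. When these bounds hold, $|Pe_2|^2\lesssim\ell^2/n$. In all cases, $\|m(S)\|\le(3\gamma k)^L$.

Given the neighbors, $Pg_+$ and $Pg_-$ are Gaussian on the range of $P$, with a common covariance at least $I/d$. Consequently,
$$\mathrm{KL}(W_+\|W_-)\le2d\tau^2\,\mathbb E|Pm(S)e_2|^2\lesssim\tau^2\gamma^{2L}\ell^{2L+2}n^{-L},\tag{5}$$
$$\mathbb E\langle e_2,V_L\rangle=\mathbb E\,e_2^*m(S)e_2\gtrsim\gamma^L.\tag{6}$$

Now condition on $\mathcal E$, which preserves (6). Replace the weight $e^{-\gamma|U^*z|^2/2}$ by $1+h_0(z)$, where
$$h_0(z)=\big(e^{-\gamma|U^*z|^2/2}-1\big)\,\chi(U^*z/\log n)$$
and $\chi$ is a smooth even bump on $\mathbb R^L$ equal to one on the unit ball. The resulting laws $W'_\pm$ are within $e^{-c\log^2n}$ of $W_\pm$ in total variation.

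As a function of $U^*z/\log n$, $h_0$ has fixed compact support and derivatives of size $O(\gamma\log^2n)$. Its Fourier measure therefore has total variation $O(\gamma\log^2n)$, and Lemma 5.2 supplies a mixture $\nu_V$. When $L=0$ there is no weight to simulate. In that case we take $\nu_V$ concentrated at $h=0$ and replace $T$ by $1$.

**Step 2: Two priors on $(\mu,f)$.** Cut the cube into $K$ congruent slabs. Under hypothesis $\sigma\in\{+,-\}$, do the following independently in each slab.

1. Draw $(V,\xi)$ conditioned on $\mathcal E$.
2. Select a wave law according to the subprobability measure $|\nu_V|/(2T)$, and draw $h$ from it. Set $g=g_\sigma$ if that law has positive weight in $\nu_V$, and $g=g_{-\sigma}$ otherwise.
3. With the remaining probability, which is at least $1/2$, take $h=0$ and choose $g$ from $g_\pm$ by a fair coin.

Give $\mu$ density proportional to $1+h(\sqrt n\,y/\epsilon)$ on each slab. Assumption U holds. Define
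$$f(y)=\frac1{10\Omega}\sum_{j=1}^K\chi_j(y)\sin\big(\Omega\langle g_j,y\rangle+\vartheta_j\big).$$
Here $g_j$ is the vector chosen in slab $j$, and the phases $\vartheta_j$ are independent and uniform. The smooth function $\chi_j$ takes values in $[0,1]$, is compactly supported in slab $j$, and has mean square $1/2$ there. Since $1\le|g_j|\le8$, a large $\Omega$ gives $f\in\mathcal F_H$ with $H$ independent of $\epsilon$.

Choose $K$ large, then $\Omega$ large, then $\epsilon$ small. By the Riemann–Lebesgue lemma, the normalizing constant of $\mu$ approaches one and $\Sigma_\mu$ approaches $(400K)^{-1}\sum_jg_jg_j^*$, in probability.

Since $\nu_V$ has total mass one, (6) and the law of large numbers now show that $\Sigma_\mu[1,2]$ concentrates at $\sigma\delta$, where
$$\delta\gtrsim\tau\gamma^L/T.$$

**Step 3: Indistinguishability.** With probability arbitrarily close to one, the $N$ balls lie inside distinct slabs. The values of $f$ near a center are then determined by the sampled points, the numbers $\langle z_i,g\rangle$, and an independent uniform phase.

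By translation invariance, and up to arbitrarily small total variation, the centers are uniform and independent of the records $(z_i,\langle z_i,g\rangle)_{i\le k}$. The $N$ records are independent, with a common law $Q_\sigma$ obtained by weighting with $(1+h(0))\Psi(h)$. Lemma 5.2 gives
$$Q_+-Q_-=\frac{W'_+-W'_-}{2T}+E,\qquad\|E\|_{L^1}\lesssim n^{-A-1}.$$
Since $\Psi(h_0)\le3$, the slabs with $h=0$ ensure that $Q_\pm\ge(W'_++W'_-)/12$. By (T5) and (5), the squared Hellinger distance between $Q_+$ and $Q_-$ is
$$O\big(T^{-2}\tau^2\gamma^{2L}\ell^{2L+2}n^{-L}+n^{-A-1}\big).$$

Take $\tau=\min\{1,\ cT\gamma^{-L}\ell^{-L-1}\sqrt{n^L/N}\}$. The two laws of the full data are then within $1/10$ in total variation. So every estimator errs by at least $\delta/2$, with probability at least $1/3$, on some instance. Finally,
$$\delta\ge\ell^{-C}\min\Big\{\beta^J,\sqrt{n^{J-1}/N}\Big\}.$$
When $J=1$, the choice $T=1$ gives $\delta\ge\ell^{-C}N^{-1/2}$. These are the required bounds. ∎

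### 5.4 Proof of Theorem 3.2(a)

Consider Algorithm 1 at a bounded order $J$, and put $\kappa=n/k$.

**Bias.** Let $\Delta=I-\Gamma_x$, $b=\mathbb E[tz]$ and $\tilde g=\Gamma_x^{-1}b$. Taylor's theorem gives $|t-\langle z,\nabla f(x)\rangle|\le\epsilon\sqrt n$. Hence $|\tilde g-\nabla f(x)|\lesssim\epsilon\sqrt n\le\sqrt{\kappa/N}$.

For $i+j<J$, the vectors $p_i$ and $q_j$ use disjoint groups, so $\mathbb Ep_iq_j^*=\Delta^ibb^*\Delta^j$. The sum of these matrices over all $i,j\ge0$ is $\tilde g\tilde g^*$. The bias of $\hat\Sigma_J$ is therefore $O(\beta^J+\sqrt{\kappa/N})$ in nuclear norm.

**Moments.** Let $\tilde p_i=p_i-\mathbb Ep_i$, and define $\tilde q_j$ likewise. For unit vectors $v,v'$, Assumption C gives
$$\mathbb E\langle v',(\hat\Gamma_l-\Gamma_x)v\rangle^2\lesssim1/k,\qquad\mathbb E\langle v',\hat b_l-b\rangle^2\lesssim1/k.$$
Since $\tilde p_i=\Delta\tilde p_{i-1}-(\hat\Gamma_i-\Gamma_x)p_{i-1}$, induction yields
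$$\|\mathbb E\tilde p_i\tilde p_i^*\|\lesssim\kappa^i/k,\qquad\mathbb E|p_i|^2\lesssim\kappa^{i+1}.\tag{7}$$

Let $\pi=2\log N=O(k)$. Bernstein's inequality bounds the $L^\pi$ norms of $v^*\hat\Gamma_lv$ and of the group average of $t^2$ by $O(1)$. With a net of the sphere, it bounds the $L^\pi$ norm of $\|\hat\Gamma_l\|$ by $O(\kappa)$.

Now $|\hat\Gamma_lv|^2\le\|\hat\Gamma_l\|\,v^*\hat\Gamma_lv$, and $|\hat b_l|^2$ is at most $\|\hat\Gamma_l\|$ times the group average of $t^2$. By induction, $|p_i|$ has $L^\pi$ norm $O(\kappa^{(i+1)/2})$. The same bounds hold for $q_j$.

**Fluctuation.** Decompose
$$p_iq_j^*-\mathbb Ep_iq_j^*=\big[(\mathbb Ep_i)\tilde q_j^*+\tilde p_i(\mathbb Eq_j)^*\big]+\tilde p_i\tilde q_j^*.$$
By (7), the average of the bracket over the centers has expected Frobenius norm $O(\sqrt{\kappa^J/N})$. By (T2), (7) and the $L^\pi$ bounds, the average of the last term has expected spectral norm
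$$O\left(\sqrt{\frac{\kappa^J\log n}{kN}}+\frac{\kappa^{(J+1)/2}\log n}N\right)=O\left(\log n\sqrt{\frac{\kappa^J}{kN}}\right),$$
where we used $N\ge n$.

Recall that $\|M\|_{(r)}\le\min(\sqrt r\|M\|_F,\ r\|M\|)$. By Markov's inequality, with probability $0.9$,
$$\|\hat\Sigma_J-\dot\Sigma_X\|_{(r)}\le C\log n\left(\beta^J+\sqrt{(r+r^2/k)\kappa^J/N}\right)\tag{8}$$
simultaneously for all $r$ and all $J\le A/a+1$.

Output any matrix of nuclear norm at most one that satisfies all of (8) in place of $\dot\Sigma_X$, or zero if there is none. The triangle inequality completes the proof. ∎

### 5.5 Proof of Theorem 3.2(b)

We may assume $r\le c_0n$ for a small constant $c_0$ chosen last. Indeed, Ky Fan norms increase with $r$, and $R_n\asymp R_{\lfloor c_0n\rfloor}$.

Set $L=J-1$, $\gamma=\beta/100$ and $D=\lfloor d/(2J)\rfloor-1$. Use (4) with $\Lambda$ standard Gaussian and $V_0=[F,0]$, where $F\in\mathbb R^{d\times D}$ has orthonormal columns and one zero column is appended. The next lemma is proved in Appendix D.

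**Lemma 5.3.** *For some $\lambda\in[d/2,d]$, the variable $\|ZZ^*-\lambda I\|$ has $L^{4J}$ norm $O(\sqrt{nk})$.*

Fix this $\lambda$. By Lemma 5.1, $\rho=\|Pm(S)\|$ has $L^4$ norm $O(\bar\rho)$, where $\bar\rho=(\beta\sqrt{k/n})^L\le1$.

**Step 1: The instance.** Draw $\Theta$ uniformly among the $D\times r$ matrices with orthonormal columns. Independently at each center, draw $V$, $\xi\sim N(0,I_d/d)$ and $\omega\in\mathbb R^r$. The vector $\omega$ is uniform on the unit sphere if $r\le k$, and $N(0,I_r/r)$ otherwise.

Since $k\ge\log n$, there is a constant $B$ such that, with probability $0.99$, every center has $|\omega|\le B$. For $\tau\le1$, set
$$g=(\omega,\eta),\qquad\eta=\tau V_L\begin{pmatrix}\Theta\omega\\ \sqrt{(B^2-|\omega|^2)_+}\end{pmatrix}+\xi.$$

Let $f(y)=c\sum_{x\in X}\langle g_x,y-x\rangle\chi(y-x)$. Here $\chi$ is a smooth radial bump equal to one up to radius $1/4$ and zero beyond radius $1/2$.

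Give each $\epsilon$-ball mass $1/N$. Within it, let the direction be that of a $N(0,Q^{-1})$ vector, where $Q=I+\gamma UU^*$. Let the radius be independent, with the same law as for a uniform point.

Since $Q\succeq I$, we have $\|S\|\le9d$ except with probability $e^{-d/2}$. By Lemma 5.1, with probability at least $0.98$, all centers have $|g|=O(1)$ and $I\preceq Q\preceq(1+\beta)I$. Then $f\in\mathcal F_1$.

In that case, each $\langle z,v\rangle^2$ is within a factor $1+\beta$ of $n\langle u,v'\rangle^2$, where $u$ is a uniform unit vector and $v'=Q^{-1/2}v/|Q^{-1/2}v|$. Assumption C follows from (T1).

**Step 2: The information about $\Theta$.** When $|\omega|\le B$, Lemma 5.1 gives
$$\eta\mid\Theta,\omega,Z_0,Z\ \sim\ N\big(\tau m(S)F\Theta\omega,\ K\big),\qquad K=\tau^2B^2v(S)+I/d.\tag{9}$$
At a total variation cost of $0.01$, we use (9) for all $\omega$.

Let $P_0$ project onto the row space of $Z_0$. The data at a center are determined by $(Z_0,Z,P_0\omega,P\eta)$ and the independent radii. Put
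$$Y=\tau K^{-1/2}Pm(S)F,\qquad\Pi=\Theta(I-P_0)\Theta^*.$$
Then $\|Y\|_F^2\le\tau^2dk\rho^2$, and $\Pi=0$ if $r\le k$. Given $\Theta,Z_0,Z$ and $P_0\omega$, the vector $K^{-1/2}P\eta$ is Gaussian on the range of $P$. Its mean is $Y\Theta P_0\omega$ and its covariance is $I+Y\Pi Y^*/r$.

Define a reference law by replacing this mean with zero and $\Pi$ with its average over $\Theta$. Under the reference law, the data are independent of $\Theta$.

In any fixed orthonormal basis, the entries of the random projection $\Pi$ have variance at most $2r/D^2$. Using (T3) and the singular vectors of $Y$, the expected divergence from the reference law at one center is at most
$$\mathbb E\left[\frac{\|Y\|_F^2\,|P_0\omega|^2}{2D}+\frac{\|Y\|_F^4}{rD^2}\mathbf 1_{r>k}\right]\lesssim\tau^2\bar\rho^2k\min(1,k/r).$$
Choose $\tau=c_1\min(1,s_J/\beta^L)$. The total divergence is then $O(c_1^2rn)$.

A nuclear-norm ball of radius $r/8$ contains $\Theta$ with probability at most $e^{-cDr}$. Indeed, if it contains a frame $\Theta_0$, every frame in it satisfies $\operatorname{tr}\Theta_0^*\Theta\ge3r/4$, and (T4) applies. For small $c_1$, (T3) shows that every estimate $\hat\Theta$ satisfies
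$$\Pr\big[\|\hat\Theta-\Theta\|_{(r)}\le r/8\big]\le0.1.\tag{10}$$

**Step 3: Recovering $\Theta$ from $\dot\Sigma_X$.** The law (4) is invariant under simultaneous rotations of the range of $F$ and of the first $D$ columns. Hence $F^*\mathbb E[m(S)]F=\bar mI$. Taking traces gives
$$\bar m\ge m(0)(1-k/D)-(k/D)\,\mathbb E\rho\gtrsim\beta^L.$$

The matrix $N^{-1}\sum_xF^*\eta_x\omega_x^*$ is a block of $c^{-2}\dot\Sigma_X$. Given $\Theta$, its mean is $\tau\bar m\Theta/r$. Its expected deviation is $O(N^{-1/2})$ in Frobenius norm, and hence $O(\sqrt{r/N})$ in nuclear norm.

Now $\tau\bar m\gtrsim R_r\ge\min(1,s_1)$, whereas
$$\sqrt{r/N}\le\max\big(\sqrt{c_0},\sqrt{k/n}\big)\min(1,s_1).$$
For small $c_0$, the deviation is therefore at most $\tau\bar m/16$ with probability $0.9$.

On that event, an estimate of $\dot\Sigma_X$ with Ky Fan error at most $c^2\tau\bar m/16$ recovers $\Theta$ within $r/8$. By (10), with probability at least $1/2$ the instance is admissible and the error exceeds this amount. Averaging over the prior gives the required instance. ∎

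## Appendix A. Toolbox

**(T1)** If $u$ is uniform on the unit sphere and $v$ is a unit vector, then $\Pr[n\langle u,v\rangle^2>s]\le2e^{-s/2}$. If $z$ is uniform on $\mathbb B$, the same bound holds for $\langle z,v\rangle^2$, and $\Pr[n-|z|^2>s]\le e^{-s/2}$. We also use Gaussian concentration, Bernstein's inequality and net arguments as in [11].

**(T2)** For independent centered $n\times n$ random matrices $Y_i$, Tropp [12] proves
$$\mathbb E\Big\|\sum_iY_i\Big\|\lesssim\sqrt{w\log n}+\log n\,\Big(\mathbb E\max_i\|Y_i\|^2\Big)^{1/2},$$
where $w=\max\{\|\sum_i\mathbb EY_iY_i^*\|,\ \|\sum_i\mathbb EY_i^*Y_i\|\}$.

**(T3)** Two Gaussian laws with means $m,m'$ and covariances $K,K'\succeq I$ have divergence at most $\frac12|m-m'|^2+\frac12\|K-K'\|_F^2$. For any two laws and any event $E$, Fano's inequality gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}.$$

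**(T4)** For $r<D$, a function of a uniform $D\times r$ orthonormal frame that is $1$-Lipschitz in Frobenius norm exceeds its mean by $s$ with probability at most $e^{-cDs^2}$ [13].

**(T5)** Squared Hellinger distance is subadditive over products, and is bounded by a constant times either the divergence or the total variation distance. It is comparable to $\int(p-q)^2/(p+q)$. If $p-q=d_1+d_2$, then
$$\frac{(p-q)^2}{p+q}\le\frac{4d_1^2}{p+q}+2|d_2|,$$
as one sees by considering which of $|d_1|,|d_2|$ is larger.

## Appendix B. Proof of Lemma 5.1

For $L=0$, take $m=1$ and $v=0$. Otherwise, express the columns of the $V_l$ in an eigenbasis of $S$. The density (4) factors over columns and eigenvectors.

For an eigenvalue $s$, the coordinates $x_0,\dots,x_L$, with $x_0$ fixed, contribute the quadratic form
$$\sum_{l=1}^L\big[\gamma s(x_l+x_{l-1})^2+\gamma\lambda(x_l-x_{l-1})^2+dx_l^2\big].$$
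Thus $(x_1,\dots,x_L)$ is Gaussian with a tridiagonal precision matrix $M(s)\succeq dI$. Its off-diagonal entries equal $\gamma(s-\lambda)$, and its diagonal entries are at most $d+2\gamma(s+\lambda)$.

The mean is $\gamma(\lambda-s)x_0M(s)^{-1}e_1$. The cofactor formula gives
$$m(s)=\frac{(\gamma(\lambda-s))^L}{\det M(s)},\qquad v(s)=M(s)^{-1}[L,L].$$
The stated bounds follow from $M(s)\succeq dI$ and Hadamard's inequality $\det M(0)\le(d+2\gamma\lambda)^L$.

For the last claim, write $\mathbb E[V_l\mid Z]=m_l(S)V_0$. On the spectrum of $S$,
$$\sum_{l\ge1}m_l(s)^2\le(\gamma|s-\lambda|/d)^2\le1.$$
So the conditional mean of $[V_1,\dots,V_L]$ has norm at most one. The centered part is a Gaussian $d\times D'L$ matrix with covariance at most $I/d$. Its expected norm is at most $2$, and its norm exceeds $3$ with probability at most $e^{-d/2}$. Adding $\|V_0\|\le1$ gives the claim. ∎

## Appendix C. Proof of Lemma 5.2

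The proof exploits a geometric asymmetry. A neighbor is at distance about $\sqrt n$ from the center, while two neighbors are at distance about $\sqrt{2n}$ from each other.

**Step 1: Separating the two distances.** By Hermite interpolation, choose a polynomial $\pi$ with $\pi(0)=0$ such that $\pi-1$ vanishes at $e^{-1}$ and $\pi$ vanishes at $e^{-2}$, both to order at least $3(A+2)$. Put $\kappa(z)=\pi(e^{-|z|^2/n})$. Then
$$\kappa(z)=\begin{cases}1+O(n^{-A-2})&\text{if }\big||z|^2/n-1\big|\le n^{-1/3},\\ O(n^{-A-2})&\text{if }\big||z|^2/n-2\big|\le n^{-1/3}.\end{cases}\tag{11}$$

The function $\kappa$ is a combination of Gaussians with bounded coefficients. Hence $u=h_0\kappa$ is the Fourier transform of a symmetric, absolutely continuous signed measure $\mathfrak m$. For small $c$, both $\|h_0\|_\infty$ and the total variation of $\mathfrak m$ are at most $\theta=1/(2T)$.

**Step 2: Prescribing moments.** Fix $1\le j<q$ and frequencies $\xi_1,\dots,\xi_j$. Draw independent uniform phases $\phi_1,\dots,\phi_j$. Set $\xi_0=-\sum_{l\ge1}\xi_l$ and $\phi_0=-\sum_{l\ge1}\phi_l$, and define
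$$H_\pm(z)=\pm\cos(\langle\xi_0,z\rangle+\phi_0)+\sum_{l=1}^j\cos(\langle\xi_l,z\rangle+\phi_l).$$
For almost all frequencies, both functions have wave laws.

Consider half the difference of their $(j+1)$-point moments, and expand into exponentials. A surviving term uses wave $0$ an odd number of times. Its phases cancel only if all waves have the same signed multiplicity. Each wave must therefore occur exactly once, all with the same sign. The half-difference is
$$2^{-j}\sum_{\varpi}\cos\Big(\sum_{l=1}^j\langle\xi_l,z_{\varpi(l)}-z_{\varpi(0)}\rangle\Big),$$
where $\varpi$ ranges over the permutations of $\{0,\dots,j\}$. Integrating against $(2^j/j!)\,\mathfrak m^{\otimes j}$ gives
$$\sum_{i=0}^j\ \prod_{l\ne i}u(z_l-z_i).\tag{12}$$

We next cancel the moments of all other orders up to $q$. By Markov's polynomial inequality and duality, there is a signed measure on $[-1,1]$ of total variation at most $q^{2(j+1)}$ whose moments of orders $0,\dots,q$ all vanish, except that of order $j+1$, which equals one.

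Scale $H_\pm$ by $t\alpha/(j+1)$, integrate $t$ against this measure, and multiply the weights by $((j+1)/\alpha)^{j+1}$. For $j=1$, also halve the weights. Call the resulting mixture $\nu_j$.

It is supported on $\{\|h\|_\infty\le\alpha\}$. Its only nonzero moment of order at most $q$ is (12), or $u(z_1-z_0)$ when $j=1$. Its total variation is at most
$$(2\theta)^j(q^3/\alpha)^{j+1}=2^{-j}\,T/2.$$
Let $\nu$ be the unit mass at $h=0$ plus $\sum_{j=1}^{q-1}\nu_j$. It has total mass one and total variation at most $T$.

**Step 3: Evaluating the moments.** Among $k+q$ independent uniform points of $\mathbb B$, all points fall in the first case of (11), and all their differences in the second, except with probability $e^{-cn^{1/3}}$. For any $1\le j<q$ of these points, (12) then gives
$$\int\prod_{i=1}^jh(z_i)\,d\nu=O(j\theta^{j-1}n^{-A-2}),$$
$$\int h(0)\prod_{i=1}^jh(z_i)\,d\nu=\prod_{i=1}^jh_0(z_i)+O(j\theta^jn^{-A-2}).\tag{13}$$
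For $j=0$, the two integrals equal $1$ and $0$. On the exceptional event, the errors are $O(j\theta^{j-1})$.

Expand $\Psi(h)$ as a power series in $h(z_1),\dots,h(z_k)$ and $\bar h$. Each $h(z_i)$ occurs at most once in a monomial. The series is majorized by $((1+x)/(1-x))^k$, which is at most $3$ at $x=1/(2k)$. Its coefficients of degree $j$ therefore have absolute sum at most $3(2k)^j$. Discarding the degrees $q$ and above costs $O(T\,50^{-q})$.

Write each power of $\bar h$ as the average of a product of values of $h$ at additional independent uniform points. By (13), integrating a remaining monomial against $(1+h(0))\,d\nu$ gives the same monomial evaluated at $h_0$, up to the stated errors. The total error in $L^1$ is
$$O\Big(T\,50^{-q}+n^{-A-2}\sum_{j\ge1}j(2k)^j\theta^{j-1}\Big)=O(kn^{-A-2}),$$
which is at most $n^{-A-1}$. ∎

## Appendix D. Proof of Lemma 5.3

Here $Q=I_d+\gamma UU^*$. Given $V$, the rows of $Z$ are independent $N(0,Q^{-1})$ vectors, with $Q\succeq I$. Bernstein's inequality and a net of the unit sphere in $\mathbb R^k$ show that $\|ZZ^*-(\operatorname{tr}Q^{-1})I\|$ has $L^{4J}$ norm $O(\sqrt{nk})$. It remains to choose $\lambda$ close to $\operatorname{tr}Q^{-1}$.

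Let $V'$ have the Gaussian law obtained by setting $Z=0$ in (4), and define $Q'$ from it. The map $\lambda\mapsto\mathbb E\operatorname{tr}Q'^{-1}$ is continuous. It takes values in $[d/2,d]$, since $Q'-I$ has rank at most $d/2$. Choose $\lambda$ to be a fixed point.

The $d$ rows of $V'$ are independent. Changing one changes $Q'^{-1}$ by a matrix of rank at most two and norm at most one. By the bounded differences inequality, $\operatorname{tr}Q'^{-1}-\lambda$ has $L^{4J}$ norm $O(\sqrt n)$.

Finally, by the factorization in Appendix B, $(I-P)V$ and $(I-P)V'$ have the same law given $Z$. Couple them to be equal. Then $Q-Q'$ has rank at most $2k$, so
$$|\operatorname{tr}Q^{-1}-\operatorname{tr}Q'^{-1}|\le2k\le2\sqrt{nk}.$$
Combining the three bounds proves the lemma. ∎
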